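\documentclass[11pt,a4paper]{scrartcl}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\yn}{\overline{y}_n}
\newcommand{\CeV}{C^{\mathrm{eV}}_{\alpha,n}(y_{1:n})}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A short proof of robustness for confidence sequences with bounded-influence priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence sequence for a Gaussian mean can be shortened with the help of a prior, at the risk of becoming very wide when the data contradict that prior.
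Cortinovis, Kilian and Caron showed that the extended Ville's inequality removes this risk for priors with polynomial or exponential tails: as the sample mean diverges, the recentred confidence region converges to an explicit interval.
We give a short, self-contained proof of their theorem under the same assumptions.
It rests on an elementary inequality showing that the $p$-value function is H\"older continuous in the prior, uniformly over all tested values.
What remains is to let the recentred prior tend to an exponential function, by dominated convergence, and to complete a square.
The proof needs no regular variation, no asymptotics for the rejection threshold and no preliminary localisation of the region.
\end{abstract}

\section{Introduction}

Confidence sequences let an analyst inspect a confidence region after every observation without losing coverage.
They go back to \citet{Darling1967} and \citet{Robbins1970}; \citet{Ramdas2023} survey their present use.
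The usual construction averages likelihood ratios over a prior and rejects a parameter value when the average exceeds a threshold.
That threshold may come from the inequality of \citet{Ville1939}, or from its sharper, extended form \citep{Robbins1970,Wang2023}.
The second choice gives an extended Ville confidence sequence (eVCS).

Consider independent observations $Y_i\sim\mathcal N(\theta_\ast,\sigma^2)$ with known $\sigma$, and let the mean $\yn$ of the first $n$ of them move away from the bulk of the prior.
\citet{CKC2025} showed that the two thresholds react very differently to this conflict.
With Ville's threshold, the region grows without bound under every proper prior.
With the extended threshold and a prior having polynomial or exponential tails, the region, recentred at $\yn$, converges to a fixed interval.
The latter is their main result, restated here as Theorem~\ref{thm:main}.

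Their proof, the only one we know of, studies the threshold, which is an implicitly defined function of the tested value.
It derives in turn the asymptotics of the marginal likelihood, the posterior density, the calibration function and the inverse of that function.
It then confines the region to a window of width proportional to $\yn$, and next to a window of constant width, before passing to the limit.
Potter's bounds and the uniform convergence theorem for regularly varying functions \citep{Bingham1987} are used along the way.

Our contribution is a proof that bypasses this chain.
We show that two priors which are close in a Gaussian-weighted $L^1$ norm have $p$-value functions which are close \emph{on the whole real line} (Proposition~\ref{prop:stability}).
This takes a few lines and involves no tail condition.
It treats nearby and distant tested values together, so there is nothing to localise, and the only asymptotic calculation left concerns the prior itself.

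Several ingredients come from earlier work.
\citet[Appendix A.1]{CKC2025} write the $p$-value as the integral of a minimum in order to study convexity, although they do not use this formula for robustness.
Replacing a minimum by a geometric mean is the device behind the Bhattacharyya bound \citep{Kailath1967}.
The closest result to Proposition~\ref{prop:stability} that we know of is \citet[Proposition 4.3]{Wang2023}, which gives convergence of calibration functions for one tested value at a time.
Our dominated convergence step is of a kind familiar in Bayesian robustness \citep{Dawid1973,Pericchi1995}, and convergence of priors up to scalar factors is studied by \citet{Bioche2016}.
That the limiting interval belongs to an exponentially tilted flat prior was observed by \citet{CKC2025} and, for Pratt's confidence regions, by \citet{Cortinovis2024}.
None of these results is assumed below.

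Section~\ref{sec:model} defines the eVCS.
Section~\ref{sec:robust} states the theorem and the key inequality, and Section~\ref{sec:discussion} comments on the scope of the argument.
Complete proofs are in Appendix~\ref{app:proofs}.

\paragraph{Notations.}
Throughout, $Z$ and $Z'$ are independent standard normal variables, $\phi$ is their density, and $\phi_n(t)=\sqrt n\,\phi(\sqrt n\,t)$.
We abbreviate $[c-r,c+r]$ to $[c\pm r]$ and $\{x-y\mid x\in C\}$ to $C-y$.
Lebesgue measure is denoted by $\vol$.
For functions, $f\sim g$ means $f/g\to1$.

\section{Gaussian mean model and extended Ville confidence sequences}
\label{sec:model}

\subsection{Mixture likelihood ratio and calibration function}

Let the prior $\Pi_0$ be a nonzero $\sigma$-finite measure on $\R$.
The likelihood and marginal likelihood of the sample mean are
\[
\widetilde f_{n,\theta}(y)=\frac1\sigma\phi_n\Big(\frac{y-\theta}{\sigma}\Big),
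\qquad
\widetilde m_n(y)=\int\widetilde f_{n,\theta}(y)\,\Pi_0(d\theta),
\]
and we suppose that the latter is finite.
For a tested value $\theta_0$, the mixture likelihood ratio and the calibration function are
\[
L_n(y,\theta_0)=\frac{\widetilde m_n(y)}{\widetilde f_{n,\theta_0}(y)},
\qquad
g_{\theta_0}(c)=\E\min\Big\{1,\frac{L_1(\theta_0+\sigma Z,\theta_0)}{c}\Big\},\quad c>0.
\]
The following routine fact gives a meaning to $g_{\theta_0}^{-1}$.

\begin{lemma}
\label{lem:inverse}
Let $X$ be a random variable with values in $(0,\infty)$, and let $G(c)=\E\min\{1,X/c\}$ for $c>0$.
Then $G$ takes each value $a\in(0,1)$ exactly once, $G^{-1}$ is continuous on $(0,1)$, and $c\le G^{-1}(a)$ if and only if $G(c)\ge a$.
\end{lemma}

\begin{definition}[Extended Ville confidence sequence]
For $\alpha\in(0,1)$ and $n\ge1$,
\[
\CeV=\big\{\theta_0\mid L_n(\yn,\theta_0)\le g_{\theta_0}^{-1}(\alpha)\big\}.
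\]
\end{definition}

By Lemma~\ref{lem:inverse}, this is the set on which the $p$-value $g_{\theta_0}(L_n(\yn,\theta_0))$ is at least $\alpha$.

\subsection{The limiting interval}

For $\kappa\ge0$, $c>0$ and $a\in(0,1)$, put
\begin{equation}
\label{eq:gkappa}
\widetilde g_\kappa(c)=\E\min\Big\{1,\frac{e^{(Z-\kappa)^2/2}}{c}\Big\},
\qquad
r(a)=\frac1{\sqrt n}\sqrt{\log\big(n\,\widetilde g_\kappa^{-1}(a)^2\big)}.
\end{equation}
On $[1,\infty)$, $\widetilde g_\kappa$ is the function of the same name in \citet{CKC2025}; on $(0,1]$ it equals $1$.
Lemma~\ref{lem:inverse} applies to it, and $\widetilde g_\kappa^{-1}(a)>1$.
Hence $r$ is positive and continuous on $(0,1)$.

\section{Robustness of eVCSs under bounded-influence priors}
\label{sec:robust}

\subsection{Main robustness theorem}

\begin{assumption}
\label{assump:tail}
The prior $\Pi_0$, proper or not, has finite marginal likelihood and a Lebesgue density $\pi_0$ such that, for some $C_1>0$, $\beta\ge0$ and $\kappa\ge0$,
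\[
\pi_0(\theta)\sim\frac{C_1}{\sqrt{2\pi\sigma^2}}\,|\theta/\sigma|^{-\beta}e^{-\kappa|\theta|/\sigma}
\quad\text{as }|\theta|\to\infty.
\]
\end{assumption}

The density need not be bounded, continuous or symmetric, and the eVCS need not be an interval.

\begin{theorem}[{\citealp[Theorem 4.3]{CKC2025}}]
\label{thm:main}
Fix $\alpha\in(0,1)$, $\sigma>0$ and $n\ge1$.
Under Assumption~\ref{assump:tail}, in Hausdorff distance,
\begin{align*}
\CeV-\yn&\to\Big[-\frac{\sigma\kappa}{n}\pm\frac{\sigma}{\sqrt n}\sqrt{\log\big(n\,\widetilde g_\kappa^{-1}(\alpha)^2\big)}\Big]
&&\text{as }\yn\to\infty,\\
\CeV-\yn&\to\Big[\frac{\sigma\kappa}{n}\pm\frac{\sigma}{\sqrt n}\sqrt{\log\big(n\,\widetilde g_\kappa^{-1}(\alpha)^2\big)}\Big]
&&\text{as }\yn\to-\infty.
\end{align*}
\end{theorem}

Like the original proof, ours squeezes the region between two intervals that both converge to the limit.
It also gives the uniform bound that motivates the theorem.

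\begin{corollary}
\label{cor:volume}
In the setting of Theorem~\ref{thm:main}, $\sup_{y_{1:n}\in\R^n}\vol(\CeV)<\infty$.
\end{corollary}

\subsection{Sketch of the proof of Theorem~\ref{thm:main}}

Take $\sigma=1$ and write $y=\yn$.
For measurable functions $h$ and $\rho\ge0$ on $\R$, define
\begin{equation}
\label{eq:p}
\|h\|=\E|h(\sqrt5\,Z)|,
\qquad
p[\rho](t)=\int_\R\min\big\{\phi(s-t),\ \phi_n(t)\,\E\rho(s+Z)\big\}\,ds.
\end{equation}
A change of variable shows that the $p$-value at $\theta_0=y+t$ is $p[\rho_y](t)$, where
\[
\rho_y(v)=\frac{\pi_0(y+v)}{\widetilde m_n(y)}
\]
is the prior, recentred at the data and rescaled.
The following inequality holds for all priors.

\begin{proposition}[Stability of the $p$-value function]
\label{prop:stability}
If $\rho,\rho'\ge0$ have finite norm, then
\[
\sup_{t\in\R}\big|p[\rho](t)-p[\rho'](t)\big|\le2n^{1/4}\,\|\rho-\rho'\|^{1/2}.
\]
\end{proposition}

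The reason is that $t$ cannot be close to both $0$ and a distant point $s$.
One of the two Gaussian factors in \eqref{eq:p} therefore damps the contribution of such a point, wherever $t$ lies.

Under Assumption~\ref{assump:tail}, $\rho_y$ converges in norm, as $y\to\infty$, to
\[
\rho_\infty(v)=e^{-\kappa v-\kappa^2/(2n)}.
\]
So the $p$-value function converges uniformly to $p[\rho_\infty]$, whose superlevel sets are the intervals $[-\kappa/n\pm r(a)]$.

\section{Discussion}
\label{sec:discussion}

The tails of the prior enter the proof of Theorem~\ref{thm:main} only in step 2, and only through the following property: $\pi_0\sim w$ at $\pm\infty$ for some $w>0$ such that $\log w$ is Lipschitz and
\[
\frac{w(y+v)}{w(y)}\to e^{\mp\kappa v/\sigma}\quad\text{as }y\to\pm\infty,\text{ for every }v\in\R.
\]
The theorem therefore holds, with the same proof, for every locally integrable density with this property.
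This admits negative $\beta$ and logarithmic factors.
With $\kappa=0$ it also admits the tails $e^{-|\theta|^\gamma}$, $0<\gamma<1$, which are not regularly varying.

The final inclusion \eqref{eq:sandwich} is not asymptotic.
At a given sample mean, it compares the eVCS with the limiting intervals at levels $\alpha\pm\eta_y$, where $\eta_y$ is explicit and does not depend on $\alpha$.
In particular, the convergence is uniform for $\alpha$ in compact subsets of $(0,1)$.
We have not tried to optimise the constant or the exponent in Proposition~\ref{prop:stability}.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:model}}

\paragraph{Proof of Lemma~\ref{lem:inverse}.}
The function $G$ is nonincreasing.
By bounded convergence it is continuous, with limits $1$ at $0$ and $0$ at $\infty$.
If $G(c)<1$, then $\Pr(X<c)>0$, so $G(c')<G(c)$ for all $c'>c$.
Thus $G$ is a continuous, strictly decreasing bijection from the interval $\{G<1\}$ onto $(0,1)$, and the claims follow.
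\qed

\subsection{Proofs of Section~\ref{sec:robust}}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Preliminaries.}
Applying either of the maps $x\mapsto\pm x/\sigma$ to the data, the parameter and the prior preserves likelihood ratios, and hence calibration functions.
The new prior density $\sigma\pi_0(\pm\sigma\theta)$ satisfies Assumption~\ref{assump:tail} with $\sigma=1$ and the same $C_1,\beta,\kappa$.
It is therefore enough to treat $\sigma=1$ and $y=\yn\to+\infty$.

In this case $\widetilde m_n(x)=\E\pi_0(x+Z/\sqrt n)$ and $L_n(y,y+t)=\widetilde m_n(y)/\phi_n(t)$.
Writing the first observation as $y+s$ in the definition of the calibration function gives
\[
g_{y+t}(c)=\int_\R\min\Big\{\phi(s-t),\ \frac{\E\pi_0(y+s+Z)}{c}\Big\}\,ds.
\]
At $c=L_n(y,y+t)$ this equals $p[\rho_y](t)$.
By Lemma~\ref{lem:inverse},
\begin{equation}
\label{eq:level}
\CeV-y=\{t\mid p[\rho_y](t)\ge\alpha\}.
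\end{equation}

\paragraph{Plan of the proof.}
Step 1 proves Proposition~\ref{prop:stability}.
Step 2 shows that $\|\rho_y-\rho_\infty\|\to0$.
Step 3 computes $p[\rho_\infty]$ and compares superlevel sets.

\paragraph{Proof of step 1.}
For $A,B,B'\ge0$,
\[
|\min\{A,B\}-\min\{A,B'\}|\le\min\{A,|B-B'|\}\le\sqrt{A\,|B-B'|}.
\]
Also, since $n\ge1$ and $(s-t)^2+t^2=s^2/2+2(t-s/2)^2$,
\[
\phi(s-t)\,\phi_n(t)\le\sqrt n\,\phi(s-t)\,\phi(t)=\sqrt n\,\phi(s/2)^2\,e^{-(t-s/2)^2}.
\]
With $D(s)=\E|(\rho-\rho')(s+Z)|$, these two bounds give
\begin{equation}
\label{eq:pointwise}
\big|p[\rho](t)-p[\rho'](t)\big|\le n^{1/4}\int_\R e^{-(t-s/2)^2/2}\,\phi(s/2)\sqrt{D(s)}\,ds.
\end{equation}
The exponential factor is at most $1$.
By Jensen's inequality, and because $2Z'+Z\sim\mathcal N(0,5)$,
\begin{equation}
\label{eq:jensen}
\int_\R\phi(s/2)\sqrt{D(s)}\,ds=2\,\E\sqrt{D(2Z')}\le2\sqrt{\E D(2Z')}=2\,\|\rho-\rho'\|^{1/2}.
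\end{equation}
This proves Proposition~\ref{prop:stability}.

\paragraph{Proof of step 2.}
Let $w(\theta)=C_1(2\pi)^{-1/2}(1+|\theta|)^{-\beta}e^{-\kappa|\theta|}$ and $\lambda=\beta+\kappa$.
The function $\log w$ is $\lambda$-Lipschitz, so
\[
w(y+v)\le w(y)\,e^{\lambda|v|},\qquad w(y)\ge w(0)\,e^{-\lambda|y|}.
\]
Since $\pi_0\sim w$, we have $\pi_0(y+v)/w(y)\to e^{-\kappa v}$ for each $v$ as $y\to\infty$, and $\pi_0\le2w$ outside some interval $K=[-R,R]$.
Moreover $\Pi_0(K)\le\widetilde m_n(0)/\phi_n(R)<\infty$.

Let $V$ be any centred Gaussian variable, with density $\psi$.
For $y>R$,
\[
\E\Big|\frac{\pi_0(y+V)}{w(y)}-e^{-\kappa V}\Big|
\le
\E\Big|\frac{\pi_0(y+V)}{w(y)}\mathbf 1_{\{y+V\notin K\}}-e^{-\kappa V}\Big|
+\Pi_0(K)\,\frac{\psi(y-R)}{w(y)}.
\]
The first term on the right tends to $0$ by dominated convergence, its integrand being at most $3e^{\lambda|V|}$.
The second tends to $0$ because $\psi$ decays faster than any exponential.

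The choice $V=\sqrt5\,Z$ shows that $v\mapsto\pi_0(y+v)/w(y)$ converges in norm to $v\mapsto e^{-\kappa v}$.
The choice $V=Z/\sqrt n$ shows that $\widetilde m_n(y)/w(y)\to\E e^{-\kappa Z/\sqrt n}=e^{\kappa^2/(2n)}$.
Dividing the first limit by the second gives $\|\rho_y-\rho_\infty\|\to0$.

\paragraph{Proof of step 3.}
Let $c(t)=n^{-1/2}e^{n(t+\kappa/n)^2/2}$.
Completing the squares in $t$ and $u$,
\[
\phi_n(t)\,\E\rho_\infty(t+u+Z)
=\sqrt{\frac n{2\pi}}\;e^{-nt^2/2-\kappa t-\kappa^2/(2n)}\;e^{-\kappa u+\kappa^2/2}
=\phi(u)\,\frac{e^{(u-\kappa)^2/2}}{c(t)}.
\]
Substituting $s=t+u$ in \eqref{eq:p} therefore gives $p[\rho_\infty](t)=\widetilde g_\kappa(c(t))$.
By Lemma~\ref{lem:inverse} and \eqref{eq:gkappa}, for every $a\in(0,1)$,
\begin{equation}
\label{eq:limitlevel}
\{t\mid p[\rho_\infty](t)\ge a\}=\{t\mid c(t)\le\widetilde g_\kappa^{-1}(a)\}=\Big[-\frac\kappa n\pm r(a)\Big].
\end{equation}
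Put $\eta_y=2n^{1/4}\|\rho_y-\rho_\infty\|^{1/2}$.
By step 1, $|p[\rho_y]-p[\rho_\infty]|\le\eta_y$ on all of $\R$.
Whenever $\eta_y<\min\{\alpha,1-\alpha\}$, equations \eqref{eq:level} and \eqref{eq:limitlevel} thus yield
\begin{equation}
\label{eq:sandwich}
\Big[-\frac\kappa n\pm r(\alpha+\eta_y)\Big]
\subseteq\CeV-y\subseteq
\Big[-\frac\kappa n\pm r(\alpha-\eta_y)\Big].
\end{equation}
The interval $[-\kappa/n\pm r(\alpha)]$ lies between the same two intervals, so its Hausdorff distance to $\CeV-y$ is at most $r(\alpha-\eta_y)-r(\alpha+\eta_y)$.
This tends to $0$, since $\eta_y\to0$ by step 2 and $r$ is continuous.
\qed

\subsubsection{Proof of Corollary~\ref{cor:volume}}

Again take $\sigma=1$ and $y=\yn$.
By Theorem~\ref{thm:main}, there is $T>0$ such that the volume is bounded on $|y|>T$.
For the remaining values of $y$, take $\rho=\rho_y$ and $\rho'=0$ in \eqref{eq:pointwise}, integrate over $t$ and apply \eqref{eq:jensen}.
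Together with \eqref{eq:level} and Markov's inequality, this gives
\[
\alpha\vol(\CeV)\le\int_\R p[\rho_y](t)\,dt
\le\sqrt{8\pi}\,n^{1/4}\bigg(\frac{\E\pi_0(y+\sqrt5\,Z)}{\widetilde m_n(y)}\bigg)^{1/2}.
\]
With $w$ and $K$ as in step 2, the numerator is at most $2w(0)+\Pi_0(K)$.
For $|y|\le T$, the denominator is at least $\int\phi_n(|\theta|+T)\,\Pi_0(d\theta)>0$.
\qed

\begin{thebibliography}{99}

\bibitem[Bingham et~al.(1987)]{Bingham1987}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Bioche and Druilhet(2016)]{Bioche2016}
C.~Bioche and P.~Druilhet.
Approximation of improper priors.
\emph{Bernoulli}, 22(3):1709--1728, 2016.

\bibitem[Cortinovis and Caron(2024)]{Cortinovis2024}
S.~Cortinovis and F.~Caron.
Bayes-assisted confidence regions: focal point estimator and bounded-influence priors.
arXiv:2410.20169, 2024.

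\bibitem[Cortinovis et~al.(2025)]{CKC2025}
S.~Cortinovis, V.~Kilian and F.~Caron.
Confidence sequences with informative, bounded-influence priors.
arXiv:2506.22925, 2025.

\bibitem[Darling and Robbins(1967)]{Darling1967}
D.~A. Darling and H.~Robbins.
Confidence sequences for mean, variance, and median.
\emph{Proceedings of the National Academy of Sciences}, 58(1):66--68, 1967.

\bibitem[Dawid(1973)]{Dawid1973}
A.~P. Dawid.
Posterior expectations for large observations.
\emph{Biometrika}, 60(3):664--667, 1973.

\bibitem[Kailath(1967)]{Kailath1967}
T.~Kailath.
The divergence and Bhattacharyya distance measures in signal selection.
\emph{IEEE Transactions on Communication Technology}, 15(1):52--60, 1967.

\bibitem[Pericchi and Sans\'o(1995)]{Pericchi1995}
L.~R. Pericchi and B.~Sans\'o.
A note on bounded influence in Bayesian analysis.
\emph{Biometrika}, 82(1):223--225, 1995.

\bibitem[Ramdas et~al.(2023)]{Ramdas2023}
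A.~Ramdas, P.~Gr\"unwald, V.~Vovk and G.~Shafer.
Game-theoretic statistics and safe anytime-valid inference.
\emph{Statistical Science}, 38(4):576--601, 2023.

\bibitem[Robbins(1970)]{Robbins1970}
H.~Robbins.
Statistical methods related to the law of the iterated logarithm.
\emph{Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

\bibitem[Ville(1939)]{Ville1939}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Wang and Ramdas(2023)]{Wang2023}
H.~Wang and A.~Ramdas.
The extended Ville's inequality for nonintegrable nonnegative supermartingales.
arXiv:2304.01163, 2023.

\end{thebibliography}

\end{document}
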